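# A Short Proof of the Optimal Rate for the Distributed Maximum Correntropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xie, Hu, Wang and Wang showed that divide-and-conquer kernel gradient descent for the Maximum Correntropy Criterion (MCC) attains the minimax learning rate with high probability. We give a short proof of their theorem. It rests on one scalar recursion, applied in each eigendirection of the integral operator, and on Bernstein's inequality in a Hilbert space. It needs no comparison between regularized empirical and population operators and no estimates for weighted sums of step sizes. The argument also removes the logarithmic factor from the restriction on the number of machines and improves the dependence on the scaling parameter.

**Keywords:** correntropy; distributed method; kernel gradient descent; learning rate; error analysis

## 1. Introduction

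When a data set is too large for one processor, one can split it, learn from each piece separately and average the results. If the pieces are not too many, this scheme preserves the optimal learning rates of kernel ridge regression [1,2], spectral algorithms [3,4] and kernel gradient descent [5].

Those methods use the least squares loss, which is sensitive to outliers. The Maximum Correntropy Criterion (MCC) is a popular robust substitute [6,7]. Gradient descent with losses of this kind was analyzed on a single machine in [8], and a distributed algorithm for the related minimum error entropy principle was analyzed in [9]. Xie, Hu, Wang and Wang [10] then proved that distributed gradient descent for MCC attains the minimax rate. The aim of this paper is to prove their theorem by a shorter and more elementary argument.

For a scaling parameter $\sigma>0$, maximizing the empirical correntropy is the same as minimizing the empirical risk for the non-convex loss

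$$\phi_\sigma(u)=\sigma^2\left(1-e^{-u^2/(2\sigma^2)}\right).$$

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, normalized as in [10] by $\sup_xK(x,x)\le1$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. Then

$$f(x)=\langle f,K_x\rangle_K,\qquad \|K_x\|_K\le 1,\qquad \|f\|_\infty\le\|f\|_K\qquad(f\in\mathcal H_K).\tag{1}$$

**Definition 1.** *For a finite sample $S$ from $\mathcal X\times\mathbb R$ and step sizes $\eta_t>0$, kernel gradient descent for MCC is the sequence given by $f_{1,S}=0$ and*

$$f_{t+1,S}=f_{t,S}-\frac{\eta_t}{|S|}\sum_{(x,y)\in S}\phi_\sigma'\big(f_{t,S}(x)-y\big)K_x,\qquad t\ge1.\tag{2}$$

On a sample $D$ of size $N=mn$, the distributed algorithm works as follows.

1. Split $D$, independently of the observed values, into blocks $D_1,\dots,D_m$ of size $n$.
2. Run $T$ steps of (2) on each block.
3. Return $\bar f_{T+1,D}=\frac1m\sum_{j=1}^m f_{T+1,D_j}$.

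Section 2 states the error bound for $\bar f_{T+1,D}$, Section 3 compares our argument with earlier ones, and Section 4 contains the proofs.

## 2. Assumptions and Main Results

The setting is that of [10]. The sample $D$ consists of $N$ independent draws from a distribution $\rho$ on $\mathcal X\times[-M,M]$, with marginal $\rho_{\mathcal X}$ on $\mathcal X$. The target is the regression function $f_\rho(x)=\mathbb E(Y\mid X=x)$, and $\|\cdot\|$ denotes the norm of $L^2_{\rho_{\mathcal X}}$. The integral operator

$$L_Kf=\int_{\mathcal X}f(x)K_x\,d\rho_{\mathcal X}(x)$$

is positive and of trace class, both on $L^2_{\rho_{\mathcal X}}$ and on $\mathcal H_K$. We assume the regularity condition

$$f_\rho=L_K^rh_\rho\quad\text{for some }h_\rho\in L^2_{\rho_{\mathcal X}},\qquad R:=\|h_\rho\|,\tag{3}$$

and the capacity condition

$$\mathcal N(\lambda):=\operatorname{Trace}\big((L_K+\lambda I)^{-1}L_K\big)\le C\lambda^{-s}\qquad(\lambda>0).\tag{4}$$

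**Theorem 1.** *Suppose that (3) and (4) hold with $r\ge\frac12$ and $0<s\le1$. Let $\eta_t=\eta t^{-\theta}$, where $0<\eta\le1$ and $0\le\theta<1$. Let $T=\big\lceil N^{\frac1{(2r+s)(1-\theta)}}\big\rceil$ and*

$$m\le 2N^{\frac{r-1/2}{2r+s}}.\tag{5}$$

*Then for all $\sigma>0$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\bar f_{T+1,D}-f_\rho\|\le\tilde C\left\{N^{-\frac r{2r+s}}\Big(\log\frac{12}\delta\Big)^3+N^{\frac{3/2}{2r+s}}\sigma^{-2}\right\}.\tag{6}$$

*The constant $\tilde C$ depends only on $\theta$ and the fixed parameters $\eta,r,M,R,C$.*

**Remark 1.** *Theorem 1 of [10] has the same step sizes and stopping time. It assumes $r>\frac12$ and*

$$m\le N^{\frac{r-1/2}{2r+s}}\big/(\log N)^5,\tag{7}$$

*and bounds the error by $\tilde C\big\{N^{-\frac r{2r+s}}+N^{\frac{5/2}{2r+s}}\sigma^{-2}\big\}\big(\log\frac{12}\delta\big)^4$, with $\tilde C$ independent of $N,m,\sigma,\delta$. Condition (7) implies (5), since $\log N>1$ for $N\ge3$ and $m\le2$ for $N\le 2$. Also $\log\frac{12}{\delta}>1$. Hence the theorem above contains that of [10]. The rate $N^{-\frac r{2r+s}}$ is the minimax rate [11,12].*

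The two corollaries in [10] follow as well, with $3/4$ in place of $5/4$ in the condition on $\sigma$.

**Corollary 1.** *In the setting of Theorem 1, if $\sigma\ge N^{\frac{r/2+3/4}{2r+s}}$, then $\mathbb E\|\bar f_{T+1,D}-f_\rho\|=O\big(N^{-\frac r{2r+s}}\big)$.*

**Corollary 2.** *Under the conditions of Corollary 1, for every $\epsilon>0$ we have $N^{\frac r{2r+s}-\epsilon}\|\bar f_{T+1,D}-f_\rho\|\to0$ almost surely as $N\to\infty$.*

## 3. Discussion and Conclusions

The closest earlier proofs are those of Lin and Zhou [5], Hu, Wu and Zhou [9], and Xie et al. [10], which follow a common plan. The proof in [10] imports three concentration estimates, including one for the operator $(L_{K,D}+\lambda I)^{-1}(L_K+\lambda I)$, where $L_{K,D}$ is the empirical version of $L_K$. It also imports four lemmas on step-size sums and operator products, and approximation rates in two norms. It then estimates four terms for the local error and five for the averaged error. Apart from standard spectral theory, our proof imports only Bernstein's inequality. Three observations account for the saving.

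First, we sum over time in each eigendirection before taking a norm (Lemma 2). Taking operator norms first produces sums such as $\sum_t\eta_t\big(\sum_{i>t}\eta_i\big)^{-1}$, which grow like $\log T$ and must be offset by further estimates. In a single eigendirection, a one-line induction gives a bound with no logarithm, for arbitrary step sizes in $(0,1]$. The price is a Hilbert–Schmidt norm, which is the norm that Bernstein's inequality controls anyway.

Second, we split off the part of the error that is linear in the empirical distribution before estimating anything on a local machine. The remainder is small enough that a crude bound suffices. For its propagation we use only that $I-\eta_tL_{K,D_j}$ is a contraction, so no empirical operator is ever inverted.

Third, the correntropy loss satisfies the identity $u-\phi_\sigma'(u)=\sigma^{-2}u\,\phi_\sigma(u)$. The gap between MCC and least squares is therefore controlled by the empirical risk, which gradient descent decreases (Lemma 3).

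Several ingredients are borrowed. Robust gradient descent is treated as a perturbation of least squares in [8–10]. Writing one recursion with both the population and the empirical operator is done in [5,9,10]. Our splitting is a batch version of the perturbation expansion of Aguech, Moulines and Priouret [13], which Bach and Moulines [14] used for stochastic gradient descent. It is also akin to the second order decomposition in [2]. That averaging acts exactly on the linear term is a familiar principle; see [15]. The approximation bound is standard [16], the two scalar bounds in Lemma 2 are the usual filter bounds for the Landweber iteration, and Lemma 3 uses the classical descent inequality. Our contribution is the Hilbert–Schmidt estimate of Lemma 2 and the way it combines with these ingredients.

Recently, Meng, Mao and Guo [17] treated a general class of robust losses with a constant step size. Their Theorem 1 allows

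$$m\le N^{\frac{r+s/2-1/2}{2r+s}}\big/\big((\log N)^5+1\big)^2.\tag{8}$$

For MCC, their bound has the scaling term $N^{\frac2{2r+s}}\sigma^{-2}$ and the confidence factor $\big(\log\frac{48}\delta\big)^6$. They sharpen the operator product estimates with Minsker's operator inequality [18], as was done for ridge regression in [19]. The range (8) is asymptotically larger than (5), and we do not recover it. Theorem 1 covers decaying step sizes and has a smaller scaling term and confidence factor. It would be interesting to know whether (8) can be reached by an equally elementary argument.

## 4. Proofs of Main Results

From now on, all operators act on $\mathcal H_K$, and $S$ stands for one of $D,D_1,\dots,D_m$. Put

$$\tau=\sum_{t=1}^T\eta_t,\qquad A=(L_K+\tau^{-1}I)^{1/2}.$$

Since $\|f\|^2=\langle L_Kf,f\rangle_K$, every $f\in\mathcal H_K$ satisfies

$$\|f\|\le\|Af\|_K,\qquad\|f\|_K\le\sqrt\tau\,\|Af\|_K.\tag{9}$$

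Let $K_x\otimes K_x$ be the operator $f\mapsto f(x)K_x$, and define

$$L_{K,S}=\frac1{|S|}\sum_{(x,y)\in S}K_x\otimes K_x,\qquad\Delta_S=L_K-L_{K,S},\qquad\zeta_S=\frac1{|S|}\sum_{(x,y)\in S}\big(y-f_\rho(x)\big)K_x.$$

By (1), both $L_K$ and $L_{K,S}$ lie between $0$ and $I$. Hence $I-\eta_tL_K$ and $I-\eta_tL_{K,S}$ have norm at most one. The sample $S$ will enter our bounds only through the number

$$\varepsilon_S=\Big(\|A^{-1}\zeta_S\|_K^2+\|A^{-1}\Delta_S\|_{HS}^2\Big)^{1/2},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 4.1. Preliminaries

Let $\{\psi_k\}$ be an orthonormal basis of $\mathcal H_K$ with $L_K\psi_k=\mu_k\psi_k$ and $0\le\mu_k\le1$. The functions $\psi_k/\sqrt{\mu_k}$ with $\mu_k>0$ form an orthonormal basis of $(\ker L_K)^\perp$ in $L^2_{\rho_{\mathcal X}}$. So (3) gives, almost everywhere,

$$f_\rho=\sum_{\mu_k>0}\mu_k^{r-1/2}h_k\psi_k\qquad\text{with}\qquad\sum_kh_k^2\le R^2.\tag{10}$$

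We identify $f_\rho$ with this element of $\mathcal H_K$. In particular, $\|f_\rho\|_K\le R$.

The following form of Bernstein's inequality is Lemma 2 of [20], where it is derived from [21].

**Lemma 1.** *Let $\xi,\xi_1,\dots,\xi_l$ be independent, identically distributed random elements of a separable Hilbert space $H$, with $\|\xi\|_H\le b$ almost surely. For $q\ge1$, with probability at least $1-2e^{-q}$,*

$$\Big\|\frac1l\sum_{i=1}^l\xi_i-\mathbb E\xi\Big\|_H\le\frac{2bq}l+\sqrt{\frac{2q\,\mathbb E\|\xi\|_H^2}l}.$$

The next lemma is our main tool.

**Lemma 2.** *Let $\Delta$ be a self-adjoint Hilbert–Schmidt operator. Let $\zeta,a_1,\dots,a_T\in\mathcal H_K$, with $\|a_t\|_K\le a$ for all $t$. If $z_1=0$ and*

$$z_{t+1}=(I-\eta_tL_K)z_t+\eta_t(\zeta+\Delta a_t),\qquad1\le t\le T,$$

*then*

$$\|Az_t\|_K\le2\big(\|A^{-1}\zeta\|_K+a\|A^{-1}\Delta\|_{HS}\big),\qquad 1\le t\le T+1.$$

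**Proof.** Fix $k$, and put $\alpha_t=|\langle z_t,\psi_k\rangle_K|$ and $c_k=|\langle\zeta,\psi_k\rangle_K|+a\|\Delta\psi_k\|_K$. Since $\langle\Delta a_t,\psi_k\rangle_K=\langle a_t,\Delta\psi_k\rangle_K$, we have

$$\alpha_1=0,\qquad\alpha_{t+1}\le(1-\eta_t\mu_k)\alpha_t+\eta_tc_k.$$

Induction gives $\mu_k\alpha_t\le c_k$, and summation gives $\alpha_t\le\tau c_k$. Thus $(\mu_k+\tau^{-1})\alpha_t\le2c_k$. As this holds for every $k$,

$$\|Az_t\|_K\le2\Big(\sum_k\frac{c_k^2}{\mu_k+\tau^{-1}}\Big)^{1/2}\le2\big(\|A^{-1}\zeta\|_K+a\|\Delta A^{-1}\|_{HS}\big),$$

by the triangle inequality in $\ell^2$. Finally, $\Delta A^{-1}$ has the same Hilbert–Schmidt norm as its adjoint $A^{-1}\Delta$. □

### 4.2. Bound for the Learning Sequence

We compare (2) with least squares gradient descent on the same sample:

$$g_{1,S}=0,\qquad g_{t+1,S}=g_{t,S}-\frac{\eta_t}{|S|}\sum_{(x,y)\in S}\big(g_{t,S}(x)-y\big)K_x.\tag{11}$$

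**Lemma 3.** *We have $\|f_{T+1,S}-g_{T+1,S}\|_K\le\frac12M^3\tau(1+\sqrt\tau)\,\sigma^{-2}$.*

**Proof.** Let $\mathcal E(f)=\frac1{|S|}\sum_{(x,y)\in S}\phi_\sigma(f(x)-y)$. Then (2) reads $f_{t+1,S}=f_{t,S}-\eta_td_t$, where $d_t=\nabla\mathcal E(f_{t,S})$. Since $\phi_\sigma''(u)=(1-u^2/\sigma^2)e^{-u^2/(2\sigma^2)}\le1$, Taylor's formula and (1) give

$$\mathcal E(f_{t+1,S})\le\mathcal E(f_{t,S})-\eta_t\|d_t\|_K^2+\tfrac12\eta_t^2\|d_t\|_K^2\le\mathcal E(f_{t,S})-\tfrac12\eta_t\|d_t\|_K^2.$$

We have $\mathcal E\ge0$ and $\mathcal E(0)\le M^2/2$. Therefore $\mathcal E(f_{t,S})\le M^2/2$ and $\sum_t\eta_t\|d_t\|_K^2\le M^2$. By the Cauchy–Schwarz inequality, $\|f_{t,S}\|_K\le M\sqrt\tau$ for $t\le T+1$.

Now subtract (11) from (2) and use $u-\phi_\sigma'(u)=\sigma^{-2}u\,\phi_\sigma(u)$:

$$f_{t+1,S}-g_{t+1,S}=(I-\eta_tL_{K,S})(f_{t,S}-g_{t,S})+\frac{\eta_t}{\sigma^2|S|}\sum_{(x,y)\in S}\big(f_{t,S}(x)-y\big)\,\phi_\sigma\big(f_{t,S}(x)-y\big)K_x.$$

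The last term has $\mathcal H_K$-norm at most

$$\eta_t\sigma^{-2}M(1+\sqrt\tau)\,\mathcal E(f_{t,S})\le\tfrac12\eta_t\sigma^{-2}M^3(1+\sqrt\tau).$$

Since $I-\eta_tL_{K,S}$ is a contraction, summing over $t$ proves the lemma. □

### 4.3. Error Decomposition and Estimation of Error Bounds

The following bound is deterministic.

**Proposition 1.** *If (3) holds with $r\ge\frac12$, then*

$$\|\bar f_{T+1,D}-f_\rho\|\le R\Big(\frac r\tau\Big)^r+2(1+R)\varepsilon_D+\frac{4(1+R)}m\sum_{j=1}^m\big(\sqrt\tau\,\varepsilon_{D_j}^2+\tau\varepsilon_{D_j}^3\big)+\frac{M^3\tau(1+\sqrt\tau)}{2\sigma^2}.$$

**Proof.** The iteration (11) can be written as

$$g_{t+1,S}-f_\rho=(I-\eta_tL_K)(g_{t,S}-f_\rho)+\eta_t\big(\zeta_S+\Delta_S(g_{t,S}-f_\rho)\big).$$

Hence $g_{t,S}-f_\rho=p_t+v_{t,S}+w_{t,S}$, where $p_1=-f_\rho$, $v_{1,S}=w_{1,S}=0$ and

$$\begin{aligned}
p_{t+1}&=(I-\eta_tL_K)p_t,\\
v_{t+1,S}&=(I-\eta_tL_K)v_{t,S}+\eta_t(\zeta_S+\Delta_Sp_t),\\
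w_{t+1,S}&=(I-\eta_tL_K)w_{t,S}+\eta_t\Delta_S(v_{t,S}+w_{t,S}).
\end{aligned}\tag{12}$$

The sequence $p_t$ does not depend on the sample, and $v_{t,S}$ is linear in $(\zeta_S,\Delta_S)$. The blocks have equal size, so $(\zeta_D,\Delta_D)$ is the average of the pairs $(\zeta_{D_j},\Delta_{D_j})$. It follows that

$$\frac1m\sum_{j=1}^mg_{T+1,D_j}-f_\rho=p_{T+1}+v_{T+1,D}+\frac1m\sum_{j=1}^mw_{T+1,D_j}.\tag{13}$$

For the first term, (10) gives

$$\|p_{T+1}\|=\Big(\sum_{\mu_k>0}h_k^2\mu_k^{2r}\prod_{t=1}^T(1-\eta_t\mu_k)^2\Big)^{1/2}\le R\sup_{\mu\ge0}\mu^re^{-\tau\mu}\le R\Big(\frac r\tau\Big)^r.\tag{14}$$

For the second term, we have $\|p_t\|_K\le R$, so Lemma 2 gives

$$\|Av_{t,S}\|_K\le V_S:=2(1+R)\varepsilon_S,\qquad t\le T+1.\tag{15}$$

For the third term, rewrite the last line of (12) as

$$w_{t+1,S}=(I-\eta_tL_{K,S})w_{t,S}+\eta_t(\Delta_SA^{-1})Av_{t,S}.$$

Here $I-\eta_tL_{K,S}$ is a contraction and $\|\Delta_SA^{-1}\|_{HS}\le\varepsilon_S$. Therefore $\|w_{t,S}\|_K\le\tau\varepsilon_SV_S$ for $t\le T+1$. Together with (9) and (15), this gives $\|v_{t,S}+w_{t,S}\|_K\le(\sqrt\tau+\tau\varepsilon_S)V_S$. Now apply Lemma 2 to the last line of (12), with $\zeta=0$ and $a_t=v_{t,S}+w_{t,S}$:

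$$\|Aw_{T+1,S}\|_K\le2\varepsilon_S(\sqrt\tau+\tau\varepsilon_S)V_S=4(1+R)\big(\sqrt\tau\,\varepsilon_S^2+\tau\varepsilon_S^3\big).\tag{16}$$

Insert (14)–(16) into (13), using $\|f\|\le\|Af\|_K$. Then use Lemma 3 and $\|f\|\le\|f\|_K$ to pass from $g_{T+1,D_j}$ to $f_{T+1,D_j}$. □

### 4.4. Proofs

**Proof of Theorem 1.** We write $\lesssim$ for inequality up to a factor depending only on $\theta,\eta,r,M,R,C$. Put $\Lambda=N^{\frac1{2r+s}}\ge1$. Then $\Lambda\le T^{1-\theta}\le2\Lambda$. Together with (5), this gives

$$\eta\Lambda\le\tau\le\frac{2\Lambda}{1-\theta},\qquad m\le2\Lambda^{r-1/2},\qquad|S|\ge\frac Nm\ge\frac\Lambda2.\tag{17}$$

In the direct sum $H$ of $\mathcal H_K$ and the space of Hilbert–Schmidt operators, consider

$$\xi(x,y)=\Big(\big(y-f_\rho(x)\big)A^{-1}K_x,\ A^{-1}(K_x\otimes K_x)\Big).$$

Its mean is $(0,A^{-1}L_K)$, so $\varepsilon_S=\big\|\frac1{|S|}\sum_{(x,y)\in S}\xi(x,y)-\mathbb E\xi\big\|_H$. Almost surely $\|\xi\|_H\le(2M+1)\|A^{-1}K_x\|_K$. Moreover,

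$$\|A^{-1}K_x\|_K\le\sqrt\tau,\qquad\mathbb E\|A^{-1}K_x\|_K^2=\sum_k\frac{\mu_k}{\mu_k+\tau^{-1}}=\mathcal N(\tau^{-1})\le C\tau^s.$$

By (17),

$$\frac{\sqrt\tau}{|S|}+\sqrt{\frac{\tau^s}{|S|}}\lesssim\sqrt{\frac{\Lambda^s}{|S|}}=\Lambda^{-r}\sqrt{\frac N{|S|}}.$$

Lemma 1 therefore provides a constant $0<c\lesssim1$ such that the variables $Q_0,\dots,Q_m$ defined by

$$\varepsilon_D=c\Lambda^{-r}Q_0,\qquad\varepsilon_{D_j}=c\sqrt m\,\Lambda^{-r}Q_j\quad(1\le j\le m)$$

satisfy

$$\mathbf{Prob}\{Q_j>q\}\le2e^{-q}\qquad(q\ge1,\ 0\le j\le m).\tag{18}$$

For $j\ge1$, (17) and $\sqrt m\le m$ give

$$\sqrt\tau\,\varepsilon_{D_j}^2\lesssim m\Lambda^{1/2-2r}Q_j^2\le2\Lambda^{-r}Q_j^2,\qquad\sqrt\tau\,\varepsilon_{D_j}\lesssim m\Lambda^{1/2-r}Q_j\le2Q_j.$$

Multiplying the two bounds gives $\tau\varepsilon_{D_j}^3\lesssim\Lambda^{-r}Q_j^3$. Both $q$ and $q^2$ are at most $1+q^3$ for $q\ge0$, so Proposition 1 yields

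$$\|\bar f_{T+1,D}-f_\rho\|\lesssim\Lambda^{-r}\Big(1+Q_0^3+\frac1m\sum_{j=1}^mQ_j^3\Big)+\Lambda^{3/2}\sigma^{-2}.\tag{19}$$

Finally, let $\ell=\log\frac{12}\delta>1$ and $U_j=\max\{Q_j-\ell,0\}^3$. By (18),

$$\mathbb EU_j\le\int_0^\infty3q^2\cdot2e^{-\ell-q}\,dq=12e^{-\ell}=\delta.$$

By Markov's inequality, $U_0+\frac1m\sum_{j=1}^mU_j\le2$ with probability at least $1-\delta$. Since $Q_j^3\le4(\ell^3+U_j)$, on this event the bracket in (19) is at most $9+8\ell^3\le17\ell^3$. This proves (6). □

**Proof of Corollary 1.** The condition on $\sigma$ says that $\Lambda^{3/2}\sigma^{-2}\le\Lambda^{-r}$. By (18), $\mathbb EQ_j^3\le13$ for every $j$. Take expectations in (19). □

**Proof of Corollary 2.** Apply Theorem 1 with $\delta=N^{-2}$ for $N\ge2$. By the Borel–Cantelli lemma, almost surely

$$\|\bar f_{T+1,D}-f_\rho\|\le2\tilde CN^{-\frac r{2r+s}}\big(\log(12N^2)\big)^3$$

for all large $N$. The claim follows. □
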